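\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{counterexample}{Counterexample}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{Always-Accept Optimality for Multi-size Parcel Lockers:\\ A Short Proof and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We examine the binomial condition that Su\'arez, Deza, and Raviv stated in July 2026 for optimality of the \emph{always-accept} (AA) policy in a parcel-locker bank with $n$ sizes. Their theorem cannot be proved at full strength: we show that it is false for every $n\ge3$. For $n=2$ we prove it exactly as stated, for any batch distribution, and show that its threshold is sharp when there is one large locker. The proof is an induction on two inequalities together with one scalar estimate. A few lines of the same induction also prove the conditions that replace the theorem in the authors' December 2026 revision, for any number of sizes and without their Poisson assumption.
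\end{abstract}

\section{Introduction}

A bank of parcel lockers can store a small parcel in a large compartment. This avoids a rejection today, at the risk of a more expensive one tomorrow. \citet{SDRa} model the trade-off as an average-cost Markov decision process and ask when it is optimal to accept everything that fits, largest parcels first. Let $\pi_i$ be the penalty for rejecting a size-$i$ parcel, $B_i$ the number of lockers of size at least $i$, and $p$ the pickup probability. Their Theorem~1 asserts that this always-accept (AA) policy is optimal whenever
\begin{equation}\label{eq:claim}
\pi_i\ge\pi_n\Pr\bigl(\mathrm{Bin}(B_1,p)<B_{i+1}\bigr),\qquad i=1,\dots,n-1.
\end{equation}

Their argument follows an extra parcel through a spillover episode and charges later rejections to it. It has a gap even for two sizes. The saving $\pi_1$ pays once for a possible small rejection and again for a possible large one, although the two expected costs must be added. In the revised paper, \citet{SDRb} replace \eqref{eq:claim} by two demand-dependent conditions for independent Poisson arrivals, one for two sizes (Proposition~2) and one for any number of sizes (Proposition~3). Neither implies the two-size case of the original theorem.

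The methods we use come from the control of loss systems. \citet{Ormeci2001} and \citet{Ormeci2005} give conditions under which a class is admitted whenever there is room, the latter with batch arrivals. Coupling systems that differ in one customer and propagating inequalities through value iteration are standard techniques in this area; see \citet{Koole2007} for the second. Tail loads, and the fact that a greedy rule maximizes all of them at once, appear in the analysis of the preemptive relaxation in \citet{SDRa} and in the offline benchmark of \citet{AhmadiJavid2026}. We derive the version we need directly.

We make three contributions. First, we prove that \eqref{eq:claim} is sufficient for $n=2$. The main simplification is to credit a parcel for each cycle that it is stored. Two systems then need to be compared for one cycle only, with no episodes, charging scheme, or average-cost optimality equation. Second, we show that \eqref{eq:claim} is not sufficient for any $n\ge3$. Since $n=1$ involves no decision, this settles the original statement for every $n$. Third, we obtain both revised propositions by one short induction. Those two conditions are due to \citet{SDRb}. We have not seen the proofs in their Appendix~C and claim no novelty for that induction.

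Section~\ref{sec:model} sets up the model, Section~\ref{sec:aa} proves the two-size theorem, and Section~\ref{sec:multi} treats three or more sizes.

\section{The Locker-Admission Problem in Tail Loads}\label{sec:model}

\subsection{Lockers, Batches, and Pickups}

There are $b_i$ lockers of size $i=1,\dots,n$, and a parcel fits any locker of at least its own size. Each cycle has three steps. Stored parcels are relocated, smallest first, to the smallest feasible lockers. A batch is then observed, and some of its parcels are admitted. Admission to a vacant locker of a parcel's own size is mandatory, while spillover into larger lockers is optional. Finally, each stored parcel is collected independently with probability $p\in(0,1)$.

The batches are independent copies of a vector $A=(A_1,\dots,A_n)$ of parcel counts with finite mean, whose components may be dependent. The penalties satisfy $0=\pi_0<\pi_1<\dots<\pi_n$. A policy is \emph{optimal} if it minimizes the long-run expected rejection cost per cycle. Table~\ref{tab:notation} lists the notation.

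\begin{table}[htbp]
\centering
\caption{Notation}\label{tab:notation}
\small
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$B_i=\sum_{k\ge i}b_k$ & Number of lockers of size at least $i$\\
$X_i$, $Y_i$ & Stored parcels of size at least $i$, before and after admission\\
$U_i=Y_i-X_i$ & Admitted parcels of size at least $i$\\
$\Delta_i=\pi_i-\pi_{i-1}$ & Penalty increment\\
$R(Y)=\sum_i\Delta_iY_i$ & Sum of the penalties of the stored parcels\\
$\partial_iV(Y)=V(Y+e_i)-V(Y)$ & Difference along the unit vector $e_i$, for $Y,Y+e_i\in\mathcal S$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{States, Decisions, and the AA Policy}

The tail-load vectors $X$ and $Y$ belong to
\[
\mathcal S=\{Y\in\mathbb Z_+^n:\ Y_1\ge\dots\ge Y_n,\ \ Y_i\le B_i\text{ for all }i\}.
\]
Any two comparable states are joined by increasing unit steps within $\mathcal S$: raise the first coordinate, then the second, and so on.

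After relocation, $f_i=\min_{j\le i}(B_j-X_j)$ lockers of size at least $i$ are vacant. Indeed, $f_1=B_1-X_1$, and $f_i$ is at most both $f_{i-1}$ and $B_i-X_i$. It equals the former if a parcel smaller than $i$ occupies a locker of size at least $i$, and the latter otherwise. Given a batch $a$, every admissible decision therefore satisfies
\[
U_i\le\min\{f_i,\ a_i+U_{i+1}\},\qquad U_{n+1}=0,
\]
with equality at $i=n$ because own-size admission is mandatory. AA is the decision with equality for every $i$. Write $\Phi(X,a)$ for the state it produces. Downward induction on $i$ gives
\begin{equation}\label{eq:dom}
Y\le\Phi(X,a)\quad\text{and}\quad Y_n=\Phi_n(X,a)\qquad\text{for every admissible }Y.
\end{equation}
Unrolling the recursion, with $B_{n+1}=X_{n+1}=0$ and empty sums equal to zero, gives
\begin{equation}\label{eq:aa}
\Phi_l(X,a)-X_l=\min_{1\le j\le n+1}\Bigl\{B_j-X_j+\sum_{k=l}^{j-1}a_k\Bigr\}.
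\end{equation}

\section{Value Iteration and Optimality of AA}\label{sec:aa}

\subsection{Value Iteration}

Given a function $V_0$ on $\mathcal S$, define
\[
V_{t+1}(Y)=R(Y)+\E\,V_t\bigl(\Phi(X,A)\bigr),
\]
where $X$ is what remains of $Y$ after the pickups.

\begin{lemma}\label{lem:verify}
If $\partial_iV_t\ge0$ for all $t\ge0$ and $i<n$, then AA is optimal. If in addition $V_0=R/p$, then AA minimizes the expected rejection cost over every finite horizon.
\end{lemma}

\begin{proof}
By \eqref{eq:dom}, the AA decision maximizes each $V_t$ over the admissible decisions. By backward induction, AA maximizes $\E[\sum_{t=1}^{T-1}R(Y^t)+V_0(Y^T)]$ over all policies, where superscripts index cycles. Cycle $t$ costs $\pi\cdot A^t+R(X^t)-R(Y^t)$, and $\E R(X^{t+1})=(1-p)\E R(Y^t)$. The expected cost of $T$ cycles under any policy is thus
\[
T\,\pi\cdot\E A+R(X^1)-p\,\E\Bigl[\sum_{t=1}^{T-1}R(Y^t)+R(Y^T)/p\Bigr].
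\]
AA minimizes this exactly if $V_0=R/p$, and up to an error bounded uniformly in $T$ otherwise. Divide by $T$ and let $T\to\infty$.
\end{proof}

\subsection{Effect of One Parcel}

The state $Y+e_i$ is obtained from $Y$ by enlarging one parcel from size $i-1$ to size $i$, or by adding a size-1 parcel if $i=1$. Tag this parcel and number the others in decreasing order of size. Let $\xi_1,\xi_2,\dots$ be independent Bernoulli$(p)$ variables, independent of $A$, and collect parcel $j$ in both systems when $\xi_j=1$. Put
\[
S_k=\sum_{j=1}^{k}(1-\xi_j),\qquad Z_i=\sum_{j=1}^{B_i-1}\xi_j .
\]
With probability $p$ the tagged parcel is collected and the systems coincide. Otherwise they are left in states $X$ and $X+e_i$, with $X_i=S_{Y_i}$. Writing $Y'=\Phi(X,A)$ and $Y''=\Phi(X+e_i,A)$, we obtain
\begin{equation}\label{eq:step}
\partial_iV_{t+1}(Y)=\Delta_i+(1-p)\,\E\bigl[V_t(Y'')-V_t(Y')\bigr].
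\end{equation}

\begin{lemma}\label{lem:step}
Let $U=Y'-X$. Either $Y''=Y'+e_i$, or $Y''=Y'-\sum_{l\in L}e_l$ for a possibly empty set $L$ such that $i\notin L$ and $Z_i<U_{\max(i,l)}$ for all $l\in L$.
\end{lemma}

\begin{proof}
Let $F=B_i-1-X_i$. Since $Y_i\le B_i-1$, we have $F\ge Z_i$. Replacing $X$ by $X+e_i$ changes only the term $j=i$ of the minimum in \eqref{eq:aa}, which drops by one. Hence $U_l$ drops by one if $F+\sum_{k=l}^{i-1}A_k<U_l$, and is unchanged otherwise. Because $U_l\le U_{\max(i,l)}+\sum_{k=l}^{i-1}A_k$, a drop implies $F<U_{\max(i,l)}\le U_i$. In particular, if any coordinate of $U$ drops, then so does $U_i$, and this cancels the added $e_i$.
\end{proof}

\subsection{AA Optimality for Two Sizes}

Let $n=2$. We may assume $b_2\ge1$, since otherwise there is no decision. Write
\[
N=b_1+b_2,\qquad Z=Z_1,\qquad D=Z+\xi_N\sim\mathrm{Bin}(N,p),\qquad q=\Pr(D<b_2)<1 .
\]
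Define $G(k)=0$ for $k\ge b_2$, and
\begin{equation}\label{eq:G}
G(k)=1+(1-p)\,\E\,G\bigl(S_k+\min(A_2,Z)\bigr),\qquad 0\le k<b_2 .
\end{equation}
The right side is a contraction in the maximum norm. It preserves the class of nonnegative nonincreasing functions, because $S_k$ is nondecreasing in $k$. So $G$ exists and belongs to this class.

One may think of $G(k)$ as the time that a congested bank holding $k$ large parcels needs to make up for one that it missed. When large parcels are rare, this takes long but they are seldom missed. When they are frequent, the reverse holds. The next lemma bounds the combined effect.

\begin{lemma}\label{lem:G}
$(1-p)\,\E\bigl[G(Z)\one\{Z<A_2\}\bigr]\le q/(1-q)$.
\end{lemma}

\begin{proof}
Let $M=\min(A_2,D)$ and $u(k)=\sum_{j=0}^{k-1}G(j)$. Below, sums and products over $k$ run from $0$ to $b_2-1$. For such $k$, the law of $(S_k,D)$ given $\xi_{k+1}=0$ is that of $(S_k,Z)$. Hence, by \eqref{eq:G},
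\[
\E\bigl[u(S_{k+1}+M)-u(S_k+M)\bigr]=\E\bigl[(1-\xi_{k+1})\,G(S_k+M)\bigr]=G(k)-1 .
\]
Summing over $k$ gives $\E u(S_{b_2}+M)-\E u(M)=u(b_2)-b_2$. Since $u\le u(b_2)$, the nonincreasing weights $w_k=G(k)\Pr(A_2>k)\Pr(D>k)$ satisfy
\[
\sum_kw_k=\E u(M)\le b_2 .
\]
The ratios $h_k=\Pr(D=k)/\Pr(D>k)$ are nondecreasing, because $1/h_k=\sum_{j\ge0}r_kr_{k+1}\cdots r_{k+j}$ and $r_m=\frac{(N-m)^+p}{(m+1)(1-p)}$ is nonincreasing in $m$. Expanding $\sum_{j,k}(w_j-w_k)(h_j-h_k)\le0$ gives Chebyshev's sum inequality $b_2\sum_kw_kh_k\le\sum_kw_k\sum_kh_k$. As $(1-p)\Pr(Z=k)\le\Pr(D=k)$, the quantity to be bounded is at most
\[
\sum_kw_kh_k\le\sum_kh_k\le\prod_k(1+h_k)-1=\prod_k\frac{\Pr(D\ge k)}{\Pr(D\ge k+1)}-1=\frac q{1-q}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:two}
For $n=2$, AA is optimal whenever $\pi_1\ge\pi_2\Pr(\mathrm{Bin}(b_1+b_2,p)<b_2)$.
\end{theorem}

\begin{proof}
The hypothesis is equivalent to $\Delta_1\ge\Delta_2\,q/(1-q)$. Take $V_0=0$. By Lemma~\ref{lem:verify}, it suffices to prove
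\[
\partial_1V_t(Y)\ge0,\qquad \partial_2V_t(Y)\le\Delta_2G(Y_2)
\]
for all $t$. Both hold for $t=0$. Assume both for $t$, and let $\delta=V_t(Y'')-V_t(Y')$ in \eqref{eq:step}.

Let $i=1$. By Lemma~\ref{lem:step}, $\delta\ge0$ unless $Y''=Y'-e_2$ and $Z<U_2$. In that case $Z<A_2$ and $Y_2''\ge U_2-1\ge Z$, so $\delta\ge-\Delta_2G(Z)$. Lemma~\ref{lem:G} now gives
\[
\partial_1V_{t+1}(Y)\ge\Delta_1-\Delta_2(1-p)\,\E\bigl[G(Z)\one\{Z<A_2\}\bigr]\ge0 .
\]

Let $i=2$ and $k=Y_2<b_2$. Then $X_2=S_k$ and $X_1=1+S_{Y_1-1}\le N-Z$. By Lemma~\ref{lem:step}, $\delta\le0$ unless $Y''=Y'+e_2$. In that case $\delta\le\Delta_2G(Y_2')$ and $Y_2'<b_2$, so \eqref{eq:aa} yields
\[
Y_2'=X_2+\min(A_2,N-X_1)\ge S_k+\min(A_2,Z).
\]
In either case $\delta\le\Delta_2G(S_k+\min(A_2,Z))$. By \eqref{eq:step} and \eqref{eq:G}, $\partial_2V_{t+1}(Y)\le\Delta_2G(k)$.
\end{proof}

\begin{remark}\label{rem:sharp}
For $b_2=1$ the threshold is sharp for every $b_1$ and $p$. Let $A_1=N$, let $A_2$ be Bernoulli$(\alpha)$ with $0<\alpha<1$, and compare AA with the policy that never uses spillover. The load $Y_2$ is a two-state Markov chain. It moves from $1$ to $0$ with probability $\varepsilon=p(1-\alpha)$. It moves from $0$ to $1$ with probability $\alpha(1-q)$ under AA and $\alpha$ without spillover. The stationary mean of $R(Y)$ thus falls short of $b_1\pi_1+\pi_2$ by
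\[
\frac{\varepsilon\Delta_2}{\varepsilon+\alpha(1-q)}\qquad\text{and}\qquad\frac{\varepsilon\pi_2}{\varepsilon+\alpha},
\]
respectively. If $\pi_1<q\pi_2$, then $\Delta_2>(1-q)\pi_2$, and AA is strictly worse for $\alpha$ near $1$.
\end{remark}

\section{Three or More Sizes}\label{sec:multi}

\subsection{Failure of the Binomial Condition}

The derivation of \eqref{eq:claim} assumes that all lockers of size at most $i$ are full whenever a parcel of size at most $i$ occupies a locker larger than $i$. This fails for $i\ge2$, since a medium parcel may spill over while small lockers are vacant. Adding small lockers therefore makes \eqref{eq:claim} true without easing the competition between the two largest sizes.

\begin{counterexample}\label{ex:false}
Let $n\ge3$, $p=1/2$, and $b=(b_1,1,\dots,1)$. Take any batch distribution with
\[
\alpha=\Pr(A_n\ge1)>0,\qquad \eta=\Pr(A_{n-1}\ge2,\ A_n=0)>0 .
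\]
Independent Poisson arrivals with positive rates qualify. Every stationary policy has a unique steady state, because the bank can empty in any cycle. In that steady state, let $\rho$ be the admission rate of size-$n$ parcels, and let $\gamma$ be the probability that the largest locker holds a smaller parcel after relocation. From $\E X_n=(\E X_n+\rho)/2$ we get $\Pr(X_n=1)=\rho$. Hence $\rho=\alpha(1-\rho-\gamma)$, that is,
\[
\rho=\frac{\alpha(1-\gamma)}{1+\alpha}.
\]
The policy that never uses spillover has $\gamma=0$. Under AA, from any state, the two largest lockers are both vacant after the pickups with probability at least $1/4$. With probability $\eta$ they are then filled with parcels of size $n-1$, and with probability $1/4$ both parcels remain until the next cycle. So $\gamma\ge\eta/16$. No policy pays more than $\sum_{i<n}\pi_i\E A_i$ per cycle for the smaller sizes. The average costs $g^{AA}$ of AA and $g^{0}$ of the no-spillover policy therefore satisfy
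\begin{equation}\label{eq:gap}
g^{AA}-g^{0}\ge\frac{\alpha\eta}{16(1+\alpha)}\,\pi_n-\sum_{i<n}\pi_i\,\E A_i .
\end{equation}
The right side does not depend on $b_1$ and is positive for large $\pi_n$. Fix such penalties. The probabilities in \eqref{eq:claim} tend to zero as $b_1\to\infty$. Thus, for large $b_1$, condition \eqref{eq:claim} holds and AA is not optimal.

For an explicit instance, take $b=(11,1,1)$, $\pi=(1,2,500)$, and $A$ uniform on $\{0,1\}\times\{0,2\}\times\{0,1\}$. Condition \eqref{eq:claim} reads $1\ge7000/8192$ and $2\ge500/8192$. Here $\alpha=1/2$ and $\eta=1/4$, so \eqref{eq:gap} gives $g^{AA}-g^0\ge500/192-5/2=5/48$.
\end{counterexample}

\subsection{AA Optimality for Any Number of Sizes}

Lemmas~\ref{lem:verify} and~\ref{lem:step} hold for every $n$. Using the constant $1/p$ in place of $G$ yields the conditions of \citet{SDRb} for an arbitrary batch distribution. For $B_i>0$ and $l\ne i$, set
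\[
\beta_{il}=(1-p)\Pr\bigl(Z_i<\min\{B_m,\ A_m+\dots+A_n\}\bigr),\qquad m=\max(i,l).
\]

\begin{theorem}\label{thm:multi}
Suppose that
\begin{equation}\label{eq:multi}
p\Delta_i\ge\sum_{l\ne i}\beta_{il}\Delta_l\qquad\text{for every $i$ with }B_i>0 .
\end{equation}
Then AA is optimal and minimizes the expected rejection cost over every finite horizon. For $n=2$, the inequality for $i=1$ suffices.
\end{theorem}

\begin{proof}
Take $V_0=R/p$. By Lemma~\ref{lem:verify}, it suffices to prove $0\le\partial_iV_t\le\Delta_i/p$ for all $i$ and $t$. This holds for $t=0$. If it holds for $t$, then Lemma~\ref{lem:step}, with $L=\emptyset$ in its first case, gives
\[
-\frac1p\sum_{l\in L}\Delta_l\le V_t(Y'')-V_t(Y')\le\frac{\Delta_i}p .
\]
Since $U_m\le\min\{B_m,A_m+\dots+A_n\}$, the lemma also gives $(1-p)\Pr(l\in L)\le\beta_{il}$. By \eqref{eq:step} and \eqref{eq:multi},
\[
0\le\Delta_i-\frac1p\sum_{l\ne i}\beta_{il}\Delta_l\le\partial_iV_{t+1}\le\Delta_i+(1-p)\frac{\Delta_i}p=\frac{\Delta_i}p .
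\]
For $n=2$, the steps for $\partial_1V_t\ge0$ and $\partial_2V_t\le\Delta_2/p$ use only these two bounds and \eqref{eq:multi} for $i=1$.
\end{proof}

\begin{remark}
The last sentence of Theorem~\ref{thm:multi} is Proposition~2 of \citet{SDRb}. Their Proposition~3 assumes $(1-p)\E W_i\le\Delta_i$. Here $W_i$ is the largest $\pi_m$ with $m\ge i$ and $Z_i<\min\{B_m,A_m+\dots+A_n\}$, or $\Delta_i$ if there is none. These events decrease with $m$, so $(1-p)\E W_i=(1-p)\Delta_i+\sum_{l\ne i}\beta_{il}\Delta_l$. Their assumption is therefore \eqref{eq:multi}.
\end{remark}

\begin{remark}
Theorem~\ref{thm:multi} does not imply Theorem~\ref{thm:two}. Let $n=2$, $b_1\ge1$, $b_2=1$, and $\pi_1=q\pi_2$. Then \eqref{eq:multi} for $i=1$ becomes $p\ge\alpha(1-q)$, where $\alpha=\Pr(A_2\ge1)$. This fails for $\alpha$ near $1$. For such $\alpha$ and the arrivals of Remark~\ref{rem:sharp}, taking $V_0=R/p$ in \eqref{eq:step} gives $\partial_1V_1(b_1,0)=\pi_1-\alpha q\Delta_2/p<0$. Thus AA is optimal in the long run but not over two cycles. No charging argument that applies equally to every finite horizon can prove Theorem~\ref{thm:two}.
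\end{remark}

\section{Conclusion}

The binomial condition \eqref{eq:claim} guarantees optimality of AA for two sizes and for no larger number of sizes. The two-size theorem and the revised conditions both follow from monotonicity of the AA value function in the tail loads, which is checked one cycle at a time. The two-size proof also uses the fact that a missed large parcel is soon replaced when demand is high. Extending that estimate to three or more sizes could weaken \eqref{eq:multi} for the average-cost criterion, and we leave this open.

\end{document}
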